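\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{problem}{Problem}[section]
\newtheorem{assum}{Assumption}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\grad}{\operatorname{grad}}

\begin{document}

\begin{center}
{\large\bf A Short Convergence Proof for the\\
Riemannian Stochastic Fixed Point Optimization Algorithm}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
This paper gives a short proof of the convergence theorems of Iiduka and Sakai for an adaptive stochastic method that optimizes over fixed point sets in a product of Hadamard manifolds. In place of the squared distance to a fixed point $z$, the proof tracks the truncated function $\max\{D^2-\dd(\cdot,z)^2,0\}$. The truncation lets Taylor's formula replace the trigonometric inequality of Zhang and Sra, and with it Toponogov's theorem. Two telescoping sums then cover convex and nonconvex objectives with both constant and diminishing step-sizes. All of the bounds are recovered with the same or smaller constants, once a misprinted term $D/n$ is corrected to $D^2/n$. An example shows that the uncorrected bound is false. The proof needs no global lower bound on the curvature.

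\medskip
\noindent{\bf Keywords:} adaptive learning rate, fixed point, Hadamard manifold, quasinonexpansive mapping, stochastic optimization, truncated squared distance

\noindent{\bf Mathematics Subject Classification:} 65K05, 90C15, 90C25, 90C26

\section{Introduction}

Stochastic gradient methods on Riemannian manifolds are widely used in machine learning. Their almost sure convergence was studied in \cite{bon}, and their complexity for geodesically convex problems in \cite{zs}. The adaptive method AMSGrad \cite{reddi} was extended to products of manifolds in \cite{bg}, and a variant that allows constant step-sizes was analyzed in \cite{si}. These adaptive methods project onto the constraint set at each iteration.

Iiduka and Sakai \cite{is} treated constraint sets that are available only as fixed point sets of quasinonexpansive mappings. Their algorithm follows each adaptive step with a relaxed fixed point step. Their main result bounds the fixed point residual and the optimality gap. It is stated in four versions \cite[Theorems 5.1--5.4]{is}, according to whether the objective is convex or smooth and whether the step-sizes are constant or diminishing. The later framework in \cite{si2} concerns smooth problems without fixed point constraints.

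The proof in \cite{is}, like the one in \cite{bg}, rests on an inequality of Zhang and Sra \cite[Lemma 5]{zs} for geodesic triangles. They derive it from Toponogov's theorem, the hyperbolic law of cosines, and a differential inequality. A more elementary approach is to apply Taylor's formula to the squared distance, as in \cite[proof of Theorem 3]{bon} and \cite[Subsection 3.4]{lez}. However, the Hessian of the squared distance grows with the distance, so the resulting constant depends on the length of the step. Here the steps are random and only their second moments are bounded, so that approach does not give the theorems in \cite{is}.

This paper removes the obstacle by a truncation. Every step ends with a projection onto a set of diameter at most $D$ that contains the reference point $z$. Hence it does not matter how far the step goes once it has left the ball of radius $D$ about $z$. Accordingly, we use
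\[
V(p):=\max\{D^2-\dd(p,z)^2,\,0\}
\]
and stop Taylor's formula where the step leaves the ball. The closest earlier idea known to us is that of Durmus, Jim\'enez, Moulines, and Said \cite{djms}, who replace the squared distance with a Huber-type function that has a Lipschitz gradient. A cut-off near the center of a ball appears in \cite{bon}. The function $V$ is not smooth, but it gives exactly the constant of Zhang and Sra.

The main contribution of this paper is the resulting proof. It consists of a one-step estimate (Lemma \ref{lem}) and a summation with free weights (Theorem \ref{main}), and the four theorems follow by choosing the weights. The two standard geometric facts that it uses are also proved.

A secondary contribution is that some hypotheses become unnecessary. The curvature may be unbounded below, and the residual bounds do not involve it at all. Section \ref{sec:6} compares the statements and proofs with those in \cite{is}. All references to \cite{is} are to the arXiv version of December 2020.

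\section{Mathematical Preliminaries}

Let $\mathbb{N}:=\{0,1,2,\ldots\}$. Inequalities between random variables are meant almost surely. We omit the base point from inner products and norms.

\subsection{Hadamard manifold and squared distance}

Let $M$ be an Hadamard manifold, that is, a Riemannian manifold that is complete, simply connected, and nonpositively curved. Let $\dd$ be its distance. Each exponential mapping $\exp_x\colon T_xM\to M$ is a diffeomorphism with $\dd(\exp_x(v),x)=\|v\|$, and closed bounded sets are compact. On a product of such manifolds, $\exp$ acts componentwise and inner products add. For $\kappa\le0$ and $D\ge0$, we set
\[
\zeta(\kappa,D):=\frac{\sqrt{|\kappa|}D}{\tanh(\sqrt{|\kappa|}D)}\ge1,
\]
with the value $1$ when $\kappa D=0$.

The following proposition is classical (for the upper bound, see \cite[Lemma 3.12]{cms}). Its proof, like all of the others, is in Supplementary Material.

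\begin{prop}\label{prop:1}
Let $x,z\in M$ and $v\in T_xM$. Then, $u(t):=\dd(\exp_x(tv),z)^2$ is smooth, and
\begin{equation}\label{lower}
u'(0)=-2\langle v,\exp_x^{-1}(z)\rangle,\qquad u''\ge2\|v\|^2.
\end{equation}
If the sectional curvature is at least $\kappa$ on the closed ball of radius $D$ about $z$, then
\begin{equation}\label{upper}
u''(t)\le2\zeta(\kappa,D)\|v\|^2\quad\text{whenever }u(t)\le D^2.
\end{equation}
\end{prop}

\subsection{Convexity and metric projection}

A set is \emph{convex} if it contains the geodesic segment between any two of its points. If $C$ is nonempty, closed, and convex, then each $x\in M$ has a unique nearest point $P_C(x)$ in $C$. A function $f\colon M\to\mathbb{R}$ is \emph{convex} if it is convex along every geodesic. Such a function is continuous. We write $g\in\partial f(x)$ if $f(y)\ge f(x)+\langle g,\exp_x^{-1}(y)\rangle$ for all $y\in M$.

\subsection{Nonexpansivity and fixed point set}

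Let $T\colon M\to M$ have a nonempty fixed point set $\Fix(T):=\{z\colon T(z)=z\}$. We call $T$ \emph{nonexpansive} if $\dd(T(y),T(z))\le\dd(y,z)$ for all $y,z\in M$, and \emph{quasinonexpansive} if this holds for all $y\in M$ and $z\in\Fix(T)$. In either case $\dd(T(y),y)\le2\dd(y,z)$ for $z\in\Fix(T)$, so $\Fix(T)$ is closed.

Given $\alpha\in(0,1)$ and a closed convex set $C\supset\Fix(T)$, we define
\begin{equation}\label{Q}
S(y):=\exp_y\big((1-\alpha)\exp_y^{-1}(T(y))\big),\qquad Q:=P_C\circ S.
\end{equation}
The next proposition is the usual estimate for a relaxed fixed point step (cf.\ \cite{llm}).

\begin{prop}\label{prop:2}
If $T$ is quasinonexpansive, then, for all $y\in M$ and $z\in\Fix(T)$,
\[
\dd(Q(y),z)^2\le\dd(y,z)^2-\alpha(1-\alpha)\dd(T(y),y)^2.
\]
\end{prop}

\section{Stochastic Optimization over Fixed Point Sets}

We recall the problem posed in \cite{is}.

\begin{problem}
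Let $M:=M^1\times\cdots\times M^I$, where each $M^i$ ($i\in\I:=\{1,\ldots,I\}$) is an Hadamard manifold with distance $\dd^i$. Suppose that
\begin{itemize}
\item[(A1)] each $T^i\colon M^i\to M^i$ is quasinonexpansive, and $X:=\prod_{i\in\I}\Fix(T^i)\neq\emptyset$;
\item[(A2)] $f(x)=\E[F(x,\xi)]\in\mathbb{R}$ ($x\in M$) for a random vector $\xi$.
\end{itemize}
Find $x_\star\in X$ such that $\langle\exp_{x_\star}^{-1}(x),\mathsf{g}(x_\star)\rangle\ge0$ for all $x\in X$, where $\mathsf{g}$ is a (sub)gradient of $f$.
\end{problem}

We write (A1)$'$ for the stronger assumption that each $T^i$ is also nonexpansive, and we put $f_\star:=\inf_Xf$. The objective is accessed under the following conditions.
\begin{itemize}
\item[(C1)] The samples $\xi_0,\xi_1,\ldots$ are independent copies of $\xi$.
\item[(C2)] An oracle returns $\mathsf{G}(x,\xi)=(\mathsf{G}^i(x,\xi))_{i\in\I}\in T_xM$. Its mean $\mathsf{g}(x):=\E[\mathsf{G}(x,\xi)]$ lies in $\partial f(x)$ in the convex case and equals $\grad f(x)$ in the smooth case.
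\item[(C3)] There are $B^i>0$ such that $\E[\|\mathsf{G}^i(x,\xi)\|^2]\le(B^i)^2$ for all $x\in M$ and $i\in\I$.
\end{itemize}

\section{The Algorithm of Iiduka and Sakai}

For each $i\in\I$, choose $\alpha^i\in(0,1)$ and a closed convex set $C^i\supset\Fix(T^i)$. Let $Q^i$ be the mapping \eqref{Q} built from $T^i$, $\alpha^i$, and $C^i$. Let $\varphi^i_{p\to q}\colon T_pM^i\to T_qM^i$ be any linear isometries.

\begin{algorithm}[H]
\caption{\cite[Algorithm 1]{is}}\label{algo}
\begin{algorithmic}[1]
\REQUIRE $(\alpha_n)\subset(0,1]$, $(\beta_n)\subset[0,1)$, $\hat\beta\in[0,1)$, $x_0\in M$, $\tau_{-1}\in T_{x_0}M$, $\mathsf{h}_0^i>0$ ($i\in\I$)
\FOR{$n=0,1,2,\ldots$}
\STATE $m_n:=\beta_n\tau_{n-1}+(1-\beta_n)\mathsf{G}(x_n,\xi_n)$
\FOR{$i\in\I$}
\STATE if $n\ge1$, choose $\mathsf{h}_n^i>0$
\STATE $v_n^i:=-\alpha_nm_n^i/\big((1-\hat\beta^{n+1})\mathsf{h}_n^i\big)$
\STATE $y_n^i:=\exp_{x_n^i}(v_n^i)$,\quad $x_{n+1}^i:=Q^i(y_n^i)$,\quad $\tau_n^i:=\varphi^i_{x_n^i\to x_{n+1}^i}(m_n^i)$
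\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

As in the analysis in \cite{is}, the inputs are deterministic, and everything computed in iteration $n$ is a measurable function of $\xi_0,\ldots,\xi_n$. In particular, $\xi_n$ is independent of $x_n$. (If $\mathsf{h}_0^i$ is random, the bounds below hold with any deterministic positive lower bound in its place.)

\begin{assum}
For each $i\in\I$, there are constants $D^i$ and $\hat B^i$ such that
\begin{itemize}
\item[(A3)] the diameter of $C^i$ is at most $D^i$;
\item[(A4)] $\mathsf{h}_{n+1}^i\ge\mathsf{h}_n^i$ for all $n\in\mathbb{N}$;
\item[(A5)] $\E[\mathsf{h}_n^i]\le\hat B^i$ for all $n\in\mathbb{N}$.
\end{itemize}
\end{assum}

The points within distance $D^i$ of $C^i$ form a compact set, so the sectional curvature has a lower bound $\kappa^i\le0$ there. We fix any such bound. The global lower bound assumed in \cite{is} is one admissible choice.

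\section{Convergence Analyses of Algorithm \ref{algo}}\label{sec:5}

Assumptions (A1)--(A5) and Conditions (C1)--(C3) are in force from now on. The results in this section are numbered as in \cite{is}. We define
\begin{gather*}
\hat\alpha^i:=\alpha^i(1-\alpha^i),\qquad
\hat{\mathsf{h}}_0^i:=(1-\hat\beta)\mathsf{h}_0^i,\qquad
\zeta^i:=\zeta(\kappa^i,D^i),\\
\tilde B^i:=\max\{\|\tau_{-1}^i\|,B^i\},\qquad
L^i:=\tilde B^i/\hat{\mathsf{h}}_0^i,\\
K_1:=\sum_{i\in\I}\frac{\hat B^i(D^i)^2}{2},\qquad
K_2:=\sum_{i\in\I}\frac{\zeta^i(\tilde B^i)^2}{2\hat{\mathsf{h}}_0^i},\qquad
K_3:=\sum_{i\in\I}\tilde B^iD^i.
\end{gather*}
The fixed point residual is $r_n^i:=\E[\dd^i(T^i(y_n^i),y_n^i)^2]$. The rates are expressed, for $n\ge1$, by
\begin{align*}
R_n^i&:=\frac{1}{\hat\alpha^i}\left\{\frac{(D^i)^2}{n}+\frac{2D^iL^i}{n}\sum_{k=1}^n\alpha_k+\frac{(L^i)^2}{n}\sum_{k=1}^n\alpha_k^2\right\},\\
U_n&:=\frac{1}{1-\beta_1}\left\{\frac{K_1}{n\alpha_n}+\frac{K_2}{n}\sum_{k=1}^n\alpha_k+\frac{K_3}{n}\sum_{k=1}^n\beta_k\right\}.
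\end{align*}
The four theorems share the following estimates, for all $i\in\I$ and $n\ge1$:
\begin{gather}
\E\big[\dd^i(y_n^i,x_n^i)^2\big]\le(L^i\alpha_n)^2,\label{F1}\\
\frac1n\sum_{k=1}^nr_k^i\le R_n^i,\label{F2}\\
\frac1n\sum_{k=1}^n\E\big[\dd^i(T^i(x_k^i),x_k^i)^2\big]\le2R_n^i+\frac{8(L^i)^2}{n}\sum_{k=1}^n\alpha_k^2\quad\text{under (A1)$'$}.\label{F3}
\end{gather}

\subsection{Nonsmooth convex optimization}

Let $\bar x_0:=x_0$ and $\bar x_n:=\exp_{\bar x_{n-1}}\big(\frac1n\exp_{\bar x_{n-1}}^{-1}(x_n)\big)$ for $n\ge1$. We begin with constant step-sizes.

\begin{theorem}\label{thm:1}
Let $f$ be convex, $\alpha_n:=\alpha$, and $\beta_n:=\beta$. Then, \eqref{F1}--\eqref{F3} hold, and
\begin{gather}
\liminf_{n\to\infty}r_n^i\le\frac{2D^iL^i\alpha+(L^i\alpha)^2}{\hat\alpha^i}\quad(i\in\I),\label{rc}\\
\liminf_{n\to\infty}\E[f(x_n)-f_\star]\le\frac{K_2\alpha+K_3\beta}{1-\beta},\notag\\
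\E[f(\bar x_n)-f_\star]\le U_n=\frac{1}{1-\beta}\left\{\frac{K_1}{n\alpha}+K_2\alpha+K_3\beta\right\}\quad(n\ge1).\notag
\end{gather}
\end{theorem}

For diminishing step-sizes, we consider two sets of conditions:
\begin{gather}
\sum_{n=0}^\infty\alpha_n=\infty,\qquad\sum_{n=0}^\infty\alpha_n^2<\infty,\qquad\sum_{n=0}^\infty\alpha_n\beta_n<\infty;\label{S1}\\
\frac{1}{n\alpha_n}\to0,\qquad\frac1n\sum_{k=1}^n\alpha_k\to0,\qquad\frac1n\sum_{k=1}^n\beta_k\to0.\label{S2}
\end{gather}

\begin{theorem}\label{thm:2}
Let $f$ be convex. Then, \eqref{F1}--\eqref{F3} and the following hold.
\begin{itemize}
\item[\rm(i)] Under \eqref{S1}, we have $\liminf_{n\to\infty}\E[f(x_n)-f_\star]\le0$ and
\begin{equation}\label{rd}
\lim_{n\to\infty}\E\big[\dd^i(y_n^i,x_n^i)^2\big]=0,\qquad\liminf_{n\to\infty}r_n^i=0\quad(i\in\I).
\end{equation}
\item[\rm(ii)] If $(\alpha_n(1-\beta_n))$ and $(\beta_n)$ are nonincreasing, then $\E[f(\bar x_n)-f_\star]\le U_n$ for all $n\ge1$. If \eqref{S2} also holds, then $R_n^i\to0$ and $U_n\to0$, so that
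\[
\lim_{n\to\infty}\frac1n\sum_{k=1}^n\sum_{i\in\I}r_k^i=0,\qquad\limsup_{n\to\infty}\E[f(\bar x_n)-f_\star]\le0.
\]
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor}
Let $f$ be convex and $\alpha_n:=n^{-\eta}$ for $n\ge1$.
\begin{itemize}
\item[\rm(i)] If $\eta\in(1/2,1]$ and $\sum_n\alpha_n\beta_n<\infty$, then the conclusions of Theorem \ref{thm:2}{\rm(i)} hold, and $\E[\dd^i(y_n^i,x_n^i)^2]=\mathcal{O}(n^{-2\eta})$.
\item[\rm(ii)] If $\eta\in[1/2,1)$ and $\sum_n\beta_n<\infty$, then the bounds in \eqref{F2} and \eqref{F3} are $\mathcal{O}(n^{-\eta})$, and $\E[f(\bar x_n)-f_\star]\le\mathcal{O}(n^{\eta-1})$.
\end{itemize}
\end{corollary}

\subsection{Smooth nonconvex optimization}

For $z\in X$, we define the gap
\begin{equation}\label{gap}
\Delta_n(z):=-\E\big[\langle\exp_{x_n}^{-1}(z),\mathsf{g}(x_n)\rangle\big].
\end{equation}
In this subsection $\mathsf{g}=\grad f$. The next two theorems are written in \cite{is} as lower bounds on $-\Delta_n(z)$.

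\begin{theorem}\label{thm:3}
Let $f$ be smooth, $\alpha_n:=\alpha$, and $\beta_n:=\beta$. Then, \eqref{F1}--\eqref{rc} hold and, for all $z\in X$,
\[
\liminf_{n\to\infty}\Delta_n(z)\le\frac{K_2\alpha+K_3\beta}{1-\beta},\qquad\frac1n\sum_{k=1}^n\Delta_k(z)\le U_n\quad(n\ge1).
\]
\end{theorem}

\begin{theorem}\label{thm:4}
Let $f$ be smooth and $z\in X$. Then, \eqref{F1}--\eqref{F3} and the following hold.
\begin{itemize}
\item[\rm(i)] Under \eqref{S1}, we have \eqref{rd} and $\liminf_{n\to\infty}\Delta_n(z)\le0$.
\item[\rm(ii)] If $(\alpha_n(1-\beta_n))$ and $(\beta_n)$ are nonincreasing, then $\frac1n\sum_{k=1}^n\Delta_k(z)\le U_n$ for all $n\ge1$. If \eqref{S2} also holds, then $R_n^i\to0$ and $U_n\to0$.
\end{itemize}
\end{theorem}

Corollary \ref{cor}(ii) also holds for smooth $f$, with $\frac1n\sum_{k=1}^n\Delta_k(z)$ in place of $\E[f(\bar x_n)-f_\star]$.

\section{Comparisons}\label{sec:6}

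\subsection{Statements}

The bound $U_n$ is exactly the one in \cite{is}. The other results differ as follows.
\begin{itemize}
\item In \cite{is}, the term $(L^i)^2/\hat\alpha^i$ in $R_n^i$ and \eqref{rc} carries an extra factor $\zeta^i\ge1$. The last term of \eqref{F3} carries an extra factor $(1-\hat\beta)^{-2}$. The term $K_3\beta$ in the limits inferior carries an extra factor $(1-\hat\beta)^{-1}$.
\item Theorems \ref{thm:2}(i) and \ref{thm:4}(i) no longer require $(\alpha_n)$ to be monotone.
\item Corollary \ref{cor}(ii) is stated in \cite{is} for every summable $(\beta_n)$, but is deduced there from a theorem with monotonicity hypotheses. Our proof covers every summable $(\beta_n)$.
\end{itemize}

We have corrected three slips in \cite{is}. First, $D^i$ must bound the diameter of $C^i$, as (A3) says, and not only that of $\Fix(T^i)$, as in \cite[(4.4)]{is}. Second, the inner product in the general theorem of its supplement lacks a minus sign. We use the sign that appears in the proof of that theorem and in \cite[Theorems 5.3 and 5.4]{is}. Third, the first term of $R_n^i$ is printed with $D^i$ instead of $(D^i)^2$. Our bounds imply the printed ones when $D^i\le1$, but the printed ones are false in general.

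\begin{example}
Let $I=1$, $M=\mathbb{R}$, $T^1\equiv0$, $C^1=[0,100]$, $D^1=x_0=100$, and $\alpha^1=1/2$. Let $F$, $\mathsf{G}$, $\tau_{-1}$, and $\hat\beta$ be zero, and let $\mathsf{h}_n^1=B^1=\zeta^1=1$. Then $y_1=x_1=50$. For $n=1$, the left-hand sides of \cite[(5.4) and (5.7)]{is} both equal $2500$, whereas the right-hand sides are at most $1204$ and $2416$.
\end{example}

\subsection{Proofs}

Table \ref{tab} lists the steps that have changed. The remaining ingredients are standard and also occur in \cite{is}. They are Proposition \ref{prop:2}, the treatment of the momentum term, the passage from \eqref{F2} to \eqref{F3}, and the geodesic averaging of \cite{zs}. Telescoping against nondecreasing coefficients on a bounded domain is the familiar argument of online gradient descent \cite{zin,reddi}.

\begin{table}[htbp]
\centering\small
\caption{Ingredients of the two proofs}\label{tab}
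\begin{tabular}{p{27mm}p{63mm}p{50mm}}
\toprule
&Proof in \cite{is}&Present proof\\
\midrule
Optimality gap&Zhang--Sra inequality, which uses Toponogov's theorem and hyperbolic trigonometry&Taylor's formula inside a ball\\[1mm]
Residual&Zhang--Sra inequality&Triangle inequality\\[1mm]
Potentials&Three differently weighted sequences&The function $V$\\[1mm]
Limits&A second recursion and an argument by contradiction for each limit inferior&Weighted means of the finite bounds\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

This paper reproved the convergence theorems of Iiduka and Sakai using a truncated squared distance. The truncation confines the curvature estimate to a ball, where Taylor's formula already gives the required constant. One weighted inequality then yields the bounds on the optimality gap in every case. The same proof extends the theorems to arbitrary Hadamard manifolds.

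\begin{thebibliography}{99}\small

\bibitem{bg} B\'ecigneul, G., Ganea, O.-E.: Riemannian adaptive optimization methods. In: International Conference on Learning Representations (2019). arXiv:1810.00760

\bibitem{bon} Bonnabel, S.: Stochastic gradient descent on Riemannian manifolds. IEEE Trans. Automat. Control \textbf{58}, 2217--2229 (2013)

\bibitem{doc} do Carmo, M.P.: Riemannian Geometry. Birkh\"auser (1992)

\bibitem{cms} Cordero-Erausquin, D., McCann, R.J., Schmuckenschl\"ager, M.: A Riemannian interpolation inequality \`a la Borell, Brascamp and Lieb. Invent. Math. \textbf{146}, 219--257 (2001)

\bibitem{djms} Durmus, A., Jim\'enez, P., Moulines, \'E., Said, S.: On Riemannian stochastic approximation schemes with fixed step-size. arXiv:2102.07586 (2021)

\bibitem{is} Iiduka, H., Sakai, H.: Riemannian stochastic fixed point optimization algorithm. arXiv:2012.09346 (2020)

\bibitem{lez} Lezcano-Casado, M.: Curvature-dependant global convergence rates for optimization on manifolds of bounded geometry. arXiv:2008.02517 (2020)

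\bibitem{llm} Li, C., L\'opez, G., Mart\'in-M\'arquez, V.: Iterative algorithms for nonexpansive mappings on Hadamard manifolds. Taiwanese J. Math. \textbf{14}, 541--559 (2010)

\bibitem{reddi} Reddi, S.J., Kale, S., Kumar, S.: On the convergence of Adam and beyond. In: International Conference on Learning Representations (2018). arXiv:1904.09237

\bibitem{si} Sakai, H., Iiduka, H.: Riemannian adaptive optimization algorithm and its application to natural language processing. arXiv:2004.00897 (2020)

\bibitem{si2} Sakai, H., Iiduka, H.: A general framework of Riemannian adaptive optimization methods with a convergence analysis. Trans. Mach. Learn. Res. (2025). arXiv:2409.00859

\bibitem{zs} Zhang, H., Sra, S.: First-order methods for geodesically convex optimization. In: Conference on Learning Theory (2016). arXiv:1602.06053, where the inequality is Lemma 6

\bibitem{zin} Zinkevich, M.: Online convex programming and generalized infinitesimal gradient ascent. In: International Conference on Machine Learning (2003)

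\end{thebibliography}

\appendix
\setcounter{section}{1}
\setcounter{equation}{0}
\setcounter{theorem}{0}
\setcounter{lemma}{0}

\section*{Supplementary Material}

\subsection*{Proofs of Propositions \ref{prop:1} and \ref{prop:2}}

Both arguments are standard and are included for completeness.

\begin{proof}[Proof of Proposition \ref{prop:1}]
Let $\gamma(t):=\exp_x(tv)$. Then $u(t)=\|\exp_z^{-1}(\gamma(t))\|^2$ is smooth, and it is the energy of the geodesic $\sigma\colon[0,1]\to M$ from $z$ to $\gamma(t)$. The first variation formula gives $u'(0)$. Since $M$ has no conjugate points, the second variation formula and the index lemma \cite[Chapters 9 and 10]{doc} give
\[
\frac12u''(t)=\min_Y\int_0^1\big\{\|Y'\|^2-\sec(Y,\dot\sigma)\,\|Y\wedge\dot\sigma\|^2\big\}\,\dd s.
\]
Here $\sec$ is the sectional curvature, and $Y$ ranges over the vector fields along $\sigma$ with $Y(0)=0$ and $Y(1)=\dot\gamma(t)$. As $\sec\le0$, the integral is at least $\int_0^1\|Y'\|^2\dd s\ge\|v\|^2$.

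Suppose that $\|\dot\sigma\|^2=u(t)\le D^2$. Put $a:=\sqrt{|\kappa|}D$ and $j(s):=\sinh(as)/\sinh a$, with $j(s):=s$ if $a=0$. Taking $Y$ to be $j$ times a parallel field bounds the minimum by
\[
\|v\|^2\int_0^1\big\{(j')^2+a^2j^2\big\}\,\dd s=\|v\|^2j(1)j'(1)=\zeta(\kappa,D)\|v\|^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:2}]
Put $q:=S(y)$ and $p:=P_C(q)$. The bound $u''\ge2\|v\|^2$ along the geodesic from $y$ to $T(y)$ gives
\[
\dd(q,z)^2\le\alpha\,\dd(y,z)^2+(1-\alpha)\,\dd(T(y),z)^2-\alpha(1-\alpha)\,\dd(T(y),y)^2.
\]
Since $\dd(T(y),z)\le\dd(y,z)$, it remains to show that $\dd(p,z)\le\dd(q,z)$. The geodesic from $p$ to $z$ lies in $C$, so $\dd(\cdot,q)^2$ is smallest on it at $p$. Its initial slope $-2\langle\exp_p^{-1}(z),\exp_p^{-1}(q)\rangle$ is therefore nonnegative. By \eqref{lower}, this number is also the initial slope of the convex function $\dd(\cdot,z)^2$ along the geodesic from $p$ to $q$. Hence, $\dd(p,z)\le\dd(q,z)$.
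\end{proof}

\subsection*{Proofs of Theorems \ref{thm:1}, \ref{thm:2}, \ref{thm:3}, and \ref{thm:4}}

The following lemma concerns one step in one factor $M^i$, and we drop the index $i$.

\begin{lemma}\label{lem}
Let $z\in\Fix(T)$ and $V(p):=\max\{D^2-\dd(p,z)^2,0\}$. For all $x\in C$ and $v\in T_xM$, the points $y:=\exp_x(v)$ and $x^+:=Q(y)$ satisfy
\begin{align}
\hat\alpha\,\dd(T(y),y)^2&\le V(x^+)-V(x)+2D\|v\|+\|v\|^2,\label{one}\\
2\langle v,\exp_x^{-1}(z)\rangle&\le V(x^+)-V(x)+\zeta\|v\|^2.\label{two}
\end{align}
\end{lemma}

\begin{proof}
The points $x$, $x^+$, and $z$ lie in $C$, so $V=D^2-\dd(\cdot,z)^2$ at $x$ and $x^+$. The triangle inequality gives $\dd(y,z)^2\le\dd(x,z)^2+2D\|v\|+\|v\|^2$, which, together with Proposition \ref{prop:2}, proves \eqref{one}.

To prove \eqref{two}, put
\[
u(t):=\dd(\exp_x(tv),z)^2,\qquad q(t):=u(0)+u'(0)t+\zeta\|v\|^2t^2,
\]
and let $s$ be the largest $t\in[0,1]$ with $u(t)\le D^2$. Either $s=1$, or else $u(s)=D^2<u(1)$ and $u'(s)\ge0$. In both cases, $V(y)=D^2-u(s)$.

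Since $u$ is convex and $u(0)\le D^2$, we have $u\le D^2$ on $[0,s]$. Thus $u''\le q''$ there by \eqref{upper}, and so $u(s)\le q(s)$ and $u'(s)\le q'(s)$. If $s<1$, then $q'(s)\ge0$, and the convex function $q$ is nondecreasing on $[s,1]$. Hence, $u(s)\le q(1)$ in both cases. Proposition \ref{prop:2} gives $V(x^+)\ge V(y)$, so
\[
V(x^+)\ge D^2-q(1)=V(x)+2\langle v,\exp_x^{-1}(z)\rangle-\zeta\|v\|^2.\qedhere
\]
\end{proof}

Summing the two inequalities gives the following theorem. It uses neither convexity nor smoothness of $f$, and $\Delta_k$ is defined by \eqref{gap} in both cases.

\begin{theorem}\label{main}
For arbitrary step-sizes, Algorithm \ref{algo} satisfies \eqref{F1}--\eqref{F3}. Moreover, let $w_1,w_2,\ldots$ be positive numbers such that $(w_k/\alpha_k)$ is nondecreasing. Then, for all $z\in X$ and $n\ge1$,
\begin{equation}\label{weighted}
\sum_{k=1}^nw_k(1-\beta_k)\Delta_k(z)\le K_1\frac{w_n}{\alpha_n}+\sum_{k=1}^nw_k(K_2\alpha_k+K_3\beta_k).
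\end{equation}
\end{theorem}

\begin{proof}
Fix $z\in X$ and $i\in\I$. Since $\xi_k$ is independent of $x_k$, the convexity of $\|\cdot\|^2$ and (C3) give
\[
\E[\|m_k^i\|^2]\le\beta_k\E[\|\tau_{k-1}^i\|^2]+(1-\beta_k)(B^i)^2.
\]
As $\|\tau_k^i\|=\|m_k^i\|$, induction shows that $m_k^i$ and $\tau_{k-1}^i$ have second moments at most $(\tilde B^i)^2$. By (A4), $H_k:=(1-\hat\beta^{k+1})\mathsf{h}_k^i$ is nondecreasing, with $H_0=\hat{\mathsf{h}}_0^i$. Hence, $v_k^i=-\alpha_km_k^i/H_k$ satisfies $\E[\|v_k^i\|^2]\le(L^i\alpha_k)^2$, which is \eqref{F1}. In particular, $\E[\|v_k^i\|]\le L^i\alpha_k$.

For $k\ge1$ we have $x_k^i\in C^i$, so Lemma \ref{lem} applies to $z^i$, $x_k^i$, and $v_k^i$. Write $V_k:=V(x_k^i)\in[0,(D^i)^2]$. Summing \eqref{one} over $k=1,\ldots,n$ and taking expectations gives \eqref{F2}. Under (A1)$'$,
\[
\dd^i(T^i(x_k^i),x_k^i)\le\dd^i(T^i(y_k^i),y_k^i)+2\|v_k^i\|,
\]
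and \eqref{F3} follows from $(a+2b)^2\le2a^2+8b^2$.

Next, put $\ell_k^i:=\exp_{x_k^i}^{-1}(z^i)$, $\lambda_0:=0$, and $\lambda_k:=w_kH_k/(2\alpha_k)$ for $k\ge1$. Multiply \eqref{two} by $\lambda_k$. Since $\lambda_k\ge\lambda_{k-1}$ and $V_k\ge0$, we obtain
\[
-w_k\langle m_k^i,\ell_k^i\rangle\le\lambda_kV_{k+1}-\lambda_{k-1}V_k+\frac{\zeta^i}{2\hat{\mathsf{h}}_0^i}w_k\alpha_k\|m_k^i\|^2.
\]
The differences on the right add up to $\lambda_nV_{n+1}$, whose expectation is at most $\hat B^i(D^i)^2w_n/(2\alpha_n)$ by (A5). Summing over $k$ and $i$ thus gives
\[
-\sum_{k=1}^nw_k\sum_{i\in\I}\E[\langle m_k^i,\ell_k^i\rangle]\le K_1\frac{w_n}{\alpha_n}+K_2\sum_{k=1}^nw_k\alpha_k.
\]
Finally, $\E[\mathsf{G}(x_k,\xi_k)\mid x_k]=\mathsf{g}(x_k)$ and $\|\ell_k^i\|\le D^i$, so
\[
-\sum_{i\in\I}\E[\langle m_k^i,\ell_k^i\rangle]
=(1-\beta_k)\Delta_k(z)-\beta_k\sum_{i\in\I}\E[\langle\tau_{k-1}^i,\ell_k^i\rangle]
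\ge(1-\beta_k)\Delta_k(z)-K_3\beta_k.
\]
This proves \eqref{weighted}.
\end{proof}

\begin{proof}[Proofs of Theorems \ref{thm:1}--\ref{thm:4}]
We use the elementary fact that, for real $e_k$ and positive $p_k$ with $\sum_kp_k=\infty$,
\begin{equation}\label{mean}
\liminf_{n\to\infty}e_n\le\liminf_{n\to\infty}\frac{\sum_{k=1}^np_ke_k}{\sum_{k=1}^np_k}.
\end{equation}

\emph{Residuals.} By \eqref{F2} and \eqref{mean} with $p_k=1$, we have $\liminf_nr_n^i\le\liminf_nR_n^i$. For constant step-sizes this is \eqref{rc}. Under \eqref{S1} or \eqref{S2}, the arithmetic means of $\alpha_k$ and of $\alpha_k^2\le\alpha_k$ tend to $0$, so $R_n^i\to0$. Under \eqref{S1} we also have $\alpha_n\to0$, and \eqref{rd} follows with the help of \eqref{F1}.

\emph{Monotone step-sizes.} If $(\alpha_k(1-\beta_k))$ and $(\beta_k)$ are nonincreasing, take $w_k:=1/(1-\beta_k)$ in \eqref{weighted}. Since $w_k\le1/(1-\beta_1)$, we get $\frac1n\sum_{k=1}^n\Delta_k(z)\le U_n$. Under \eqref{S2}, $U_n\to0$. For constant step-sizes, $U_n\to(K_2\alpha+K_3\beta)/(1-\beta)$, and this limit bounds $\liminf_n\Delta_n(z)$ by \eqref{mean}.

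\emph{Step-sizes satisfying \eqref{S1}.} Take $w_k:=\alpha_k$. The right-hand side of \eqref{weighted} stays bounded, while $p_k:=\alpha_k(1-\beta_k)$ has an infinite sum. Hence, $\liminf_n\Delta_n(z)\le0$ by \eqref{mean}.

This proves Theorems \ref{thm:3} and \ref{thm:4}. Smoothness was not used, so the same bounds hold in the convex case.

\emph{Convex objectives.} The set $X$ is compact and $f$ is continuous, so $f(z)=f_\star$ for some $z\in X$. The subgradient inequality gives $\E[f(x_k)-f_\star]\le\Delta_k(z)$. Convexity gives $nf(\bar x_n)\le(n-1)f(\bar x_{n-1})+f(x_n)$, and therefore
\begin{equation}\label{jensen}
\E[f(\bar x_n)-f_\star]\le\frac1n\sum_{k=1}^n\Delta_k(z).
\end{equation}
Theorems \ref{thm:1} and \ref{thm:2} now follow from the bounds on $\Delta_k(z)$.
\end{proof}

\subsection*{Proof of Corollary \ref{cor}}

\begin{proof}
Part (i) follows from Theorem \ref{thm:2}(i) and \eqref{F1}. In part (ii), the rates for \eqref{F2} and \eqref{F3} follow from $\sum_{k=1}^n\alpha_k^2\le\sum_{k=1}^n\alpha_k\le n^{1-\eta}/(1-\eta)$. Condition (C3) gives $\|\mathsf{g}^i(x)\|\le B^i$, so $\Delta_k(z)\le K_3$ for $k\ge1$. Thus \eqref{weighted} with $w_k:=1$ yields
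\[
\sum_{k=1}^n\Delta_k(z)\le K_1n^\eta+\frac{K_2n^{1-\eta}}{1-\eta}+2K_3\sum_{k=1}^\infty\beta_k=\mathcal{O}(n^\eta),
\]
because $\eta\ge1/2$. Dividing by $n$ gives the rate for smooth $f$, and \eqref{jensen} gives the rate for convex $f$.
\end{proof}

\end{document}
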